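# Robust Stochastic Optimization: Concentration One Threshold at a Time

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short, self-contained proof of Duchi and Namkoong's theorem that the empirical Cressie–Read robust objective concentrates around its population value. Sorting the adversary's weights bounds the error in terms of an average of normalized binomial deviations, and one exponential moment controls this average. The proof uses no duality, no concentration theorem for convex functions, no bias estimate and no covering argument. The resulting bound is stronger than the original, and it holds simultaneously for all orders and radii of the divergence ball.

## 1. Introduction

A learner who wants protection against a change in the data distribution can minimize the worst expected loss over a ball of distributions. The center of the ball is unknown and is replaced by the empirical distribution, so one needs to know how far this replacement moves the objective.

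Fix a decision $x$ and write $Z=\ell(x;\xi)\in[0,1]$ for its loss. For $k>1$, $\rho\ge0$ and a distribution $Q$ of $\xi$, the robust objective is

$$
g(Q):=\sup_{P\ll Q}\big\{\mathbb E_P[Z]: D_{f_k}(P\|Q)\le\rho\big\},
\qquad f_k(t)=\frac{t^k-kt+k-1}{k(k-1)}, \tag{1}
$$

where $D_f(P\|Q)=\mathbb E_Q[f(dP/dQ)]$. Let $\widehat P_n$ be the empirical distribution of $n$ independent draws from $P_0$, with losses $Z_1,\dots,Z_n$, and set

$$
k_*:=\frac{k}{k-1},\qquad \gamma:=\min\Big\{\frac1{k_*},\frac12\Big\},\qquad c:=\big(1+k(k-1)\rho\big)^{1/k}.
$$

The main result of Duchi & Namkoong (*Learning the Tails*, Theorem 1) is that, with probability at least $1-\delta$,

$$
\big|g(\widehat P_n)-g(P_0)\big|\le n^{-\gamma}\Big(\frac2k+c\sqrt{2\log\frac2\delta}\Big). \tag{2}
$$

The display in our copy of that theorem is corrupted and is false if read literally. Statement (2) is the bound its proof is built to give, and Section 4 justifies each difference. We prove (2) with the smaller right-hand side $c\,(2\log(2/\delta)/n)^{\gamma}$.

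The original argument has two parts. It controls fluctuations about the mean by the concentration theorem for convex Lipschitz functions (Boucheron et al., 2013, Theorem 6.10). It then controls the bias by duality and a moment inequality whose proof is omitted. The journal version (Duchi & Namkoong, 2021, Theorem 2) works uniformly over an interval of dual variables, at the price of a logarithmic factor in $n$ and a constant that diverges as $\rho\downarrow0$. Levy et al. (2020) bound the bias of conditional value-at-risk using Beta densities and binomial tails, and transfer the bound to (1) through the Kusuoka representation, losing a logarithmic factor at $k=2$. Li (2026) treats general divergences by truncating the likelihood ratio and restricting the dual problem.

Our ingredients have precedents. Lemma 1 is a known case of the representation of Kusuoka (2001); see Dentcheva et al. (2010) for this family, and Levy et al. (2020) and Bartl & Tangpi (2023) for related work on plug-in estimates. For binary losses, Aigner-Horev et al. (2026) avoid the dual by combining an increment bound like (6) with relative deviation inequalities, and they obtain finer dependence on small $\rho$. Lemma 3 is an exponential-moment relative of the square-root binomial tail bounds of Okamoto (1959). Our contribution is to bound the whole error, for any bounded loss, through a single average over thresholds. Jensen's inequality then reduces the theorem to a calculation for one binomial variable, with no loss in the constants. All three lemmas are proved below.

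## 2. Monotone Reformulation

We first rewrite (1) so that the adversary's feasible set does not depend on $Q$. A likelihood ratio $L=dP/dQ$ satisfies $\mathbb E_Q[f_k(L)]=(\mathbb E_Q[L^k]-1)/(k(k-1))$, so

$$
g(Q)=\sup\big\{\mathbb E_Q[LZ]: L\ge0,\ \mathbb E_Q[L]=1,\ \mathbb E_Q[L^k]\le c^k\big\}. \tag{3}
$$

Let $S_Q(t):=Q(Z>t)$, and let $\mathcal W$ be the set of nonincreasing probability densities $w$ on $(0,1)$ with $\|w\|_k\le c$.

**Lemma 1.** *For every distribution $Q$,*

$$
g(Q)=\sup_{w\in\mathcal W}\int_0^1\!\int_0^{S_Q(t)}w(u)\,du\,dt. \tag{4}
$$

**Proof** For a random variable $Y\ge0$, let $Y^\downarrow(u):=\inf\{s\ge0:Q(Y>s)\le u\}$ be its decreasing rearrangement. Then $Y^\downarrow(u)>s$ exactly when $u<Q(Y>s)$. Hence $Y^\downarrow(U)$ has the law of $Y$ when $U$ is uniform on $(0,1)$, and the double integral in (4) equals $\int_0^1wZ^\downarrow$.

If $L$ is feasible in (3), then $L^\downarrow\in\mathcal W$. Integrating over $s,t\ge0$ gives the Hardy–Littlewood inequality

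$$
\mathbb E_Q[LZ]=\iint Q(L>s,Z>t)\,ds\,dt\le\iint\min\{Q(L>s),Q(Z>t)\}\,ds\,dt=\int_0^1L^\downarrow Z^\downarrow .
$$

Conversely, given $w\in\mathcal W$, write $\mathbb E[w(U)\mid Z^\downarrow(U)]=h(Z^\downarrow(U))$ with $h\ge0$. Then $L=h(Z)$ is feasible by Jensen's inequality, and $\mathbb E_Q[LZ]=\int_0^1wZ^\downarrow$. $\square$

Changing $Q$ now only moves the endpoint of an integral. We measure this movement by

$$
\Delta(a,b):=\frac{|a-b|}{\sqrt{\max\{a,b\}}}\quad(a,b\ge0),\qquad \Delta(0,0):=0 .
$$

**Lemma 2.** *For any two distributions $P$ and $Q$,*

$$
|g(P)-g(Q)|\le c\left(\int_0^1\Delta\big(S_P(t),S_Q(t)\big)\,dt\right)^{2\gamma}. \tag{5}
$$

**Proof** Let $w\in\mathcal W$ and $0\le a<b\le1$. Since $\|w\|_{\min\{k,2\}}\le\|w\|_k\le c$, Hölder's inequality gives $\int_0^bw\le c\,b^\gamma$. Because $w$ is nonincreasing and $2\gamma\le1$,

$$
\int_a^bw\le\frac{b-a}{b}\int_0^bw\le\Big(\frac{b-a}{b}\Big)^{2\gamma}c\,b^{\gamma}=c\,\Delta(a,b)^{2\gamma}. \tag{6}
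$$

By (4), it follows that $|g(P)-g(Q)|\le c\int_0^1\Delta(S_P(t),S_Q(t))^{2\gamma}dt$. Concavity of $y\mapsto y^{2\gamma}$ gives (5). $\square$

## 3. Convergence of the Empirical Objective

The number of sample losses above a fixed threshold is binomial. The following estimate for such a count is the only place where we use independence.

**Lemma 3.** *Let $N\sim\mathrm{Binomial}(n,p)$ and $\mu=np$. For every $\lambda>0$,*

$$
\mathbb E\big[e^{\lambda\Delta(N,\mu)}\big]\le2e^{\lambda^2/2}.
$$

**Proof** The case $\mu=0$ is trivial. Otherwise put $\beta=\lambda/\sqrt\mu$ and $\theta=\log(1+\beta)$. The elementary bound $\log(1+\beta)\ge2\beta/(2+\beta)$ gives $\lambda^2/\theta\le\beta\mu+\lambda^2/2$.

If $N\le\mu$, then $\lambda\Delta(N,\mu)=\beta(\mu-N)$. If $N>\mu$, then $\Delta(N,\mu)\le2(\sqrt N-\sqrt\mu)$, so the arithmetic–geometric mean inequality gives

$$
\lambda\Delta(N,\mu)\le2\lambda\sqrt N-2\beta\mu\le\theta N+\frac{\lambda^2}{\theta}-2\beta\mu\le\theta N-\beta\mu+\frac{\lambda^2}2 .
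$$

For all real $s$, we have $\mathbb E[e^{sN}]=(1+p(e^s-1))^n\le e^{\mu(e^s-1)}$. Therefore

$$
\mathbb E\big[e^{\lambda\Delta(N,\mu)}\big]
\le\mathbb E\big[e^{\beta(\mu-N)}\big]+\mathbb E\big[e^{\theta N-\beta\mu+\lambda^2/2}\big]
\le e^{\mu(e^{-\beta}-1+\beta)}+e^{\lambda^2/2}.
$$

Finally, $\mu(e^{-\beta}-1+\beta)\le\mu\beta^2/2=\lambda^2/2$. $\square$

Averaging over thresholds now gives the main result.

**Theorem 1.** *Let $Z\in[0,1]$, $n\ge1$ and $\delta\in(0,1)$. With probability at least $1-\delta$, simultaneously for all $k\in(1,\infty)$ and $\rho\ge0$,*

$$
\big|g(\widehat P_n)-g(P_0)\big|\le c\left(\frac{2\log(2/\delta)}{n}\right)^{\gamma}. \tag{7}
$$

*In particular, (2) holds, even with the term $2/k$ deleted.*

**Proof** Let $N_t=\#\{i:Z_i>t\}$, and set

$$
T:=\int_0^1\Delta\big(N_t,nS_{P_0}(t)\big)\,dt,\qquad\lambda:=\sqrt{2\log(2/\delta)} .
$$

By Markov's inequality, Jensen's inequality and Lemma 3,

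$$
\mathbb P(T>\lambda)\le e^{-\lambda^2}\,\mathbb E\big[e^{\lambda T}\big]\le e^{-\lambda^2}\int_0^1\mathbb E\big[e^{\lambda\Delta(N_t,nS_{P_0}(t))}\big]dt\le2e^{-\lambda^2/2}=\delta .
$$

Since $\Delta(na,nb)=\sqrt n\,\Delta(a,b)$, Lemma 2 gives $|g(\widehat P_n)-g(P_0)|\le c\,(T^2/n)^\gamma$. Thus (7) holds on the event $\{T\le\lambda\}$, which depends on neither $k$ nor $\rho$. The last assertion follows because $\lambda>1$, so that $\lambda^{2\gamma}\le\lambda$. $\square$

## 4. Examples

This section is not needed for the proof. It shows how little room is left in (7) and explains the form of (2). In our copy of *Learning the Tails*, the right-hand side of Theorem 1 reads

$$
\max\big\{n^{k/k_*-1},\,n^{-k/k_*}\big\}\cdot\frac2k\sqrt{2c^k\log\frac2\delta}. \tag{8}
$$

The proof there *adds* a bias term with coefficient $2/k$ to a deviation term. The deviation term is $\sqrt{2\log(2/\delta)}$ times the Lipschitz constant implied by the constraint $\sum_ip_i^k\le n^{1-k}c^k$ on the sample weights. That constraint gives $\|p\|_2\le cn^{-\gamma}$, which leads to (2). Expression (8) differs from (2) in the power of $n$, the power of $c$ and the role of $2/k$. Two Bernoulli examples show that none of these differences can be kept in general.

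**Rare losses.** Let $\rho>0$, let $Z\sim\mathrm{Bernoulli}(p)$ under $P_0$, and put $a=(c^k-1)^{1/k}p^{1/k_*}$. For small $p$ we have $p\le a\le1$. The ratio

$$
L=\frac ap\,Z+\frac{1-a}{1-p}\,(1-Z)
$$

then has mean one and satisfies $\mathbb E[L^k]\le a^kp^{1-k}+1=c^k$. Hence $g(P_0)\ge a$.

Fix $\delta<1/2$ and choose $p$ so that $(1-p)^n=2\delta$. With probability $2\delta$, every observed loss is zero and $g(\widehat P_n)=0$. Any bound valid for all $P_0$ at confidence $1-\delta$ must therefore be at least

$$
(1-o(1))\,(c^k-1)^{1/k}\left(\frac{\log(1/(2\delta))}{n}\right)^{1/k_*}\qquad\text{as }n\to\infty. \tag{9}
$$

At $k=3/2$ this has order $n^{-1/3}$, whereas (8) has order $n^{-1/2}$, so (8) is false. Taking $\rho$ large shows that $c$ in (2) cannot be replaced by $\sqrt{c^k}$ for any $k<2$. For $k\ge2$ that replacement only weakens the bound, so Theorem 1 covers it. Moreover, for $k\le2$, the limiting ratio of (7) to (9) tends to $2^\gamma\le\sqrt2$ as $\rho\to\infty$ and $\delta\to0$.

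**A fair coin.** Take $n=1$ and $Z\sim\mathrm{Bernoulli}(1/2)$. Then $g(\widehat P_1)=Z_1$, so the error is at least $1/2$ with probability at least $1/2$. If we fix $\delta=1/4$ and $c^k=2$ and let $k\to\infty$, then (8) tends to zero, whatever its exponents of $n$. Thus $2/k$ cannot enter as a multiplier.

## 5. Conclusion

Concentration of the Cressie–Read robust objective follows from a rearrangement, the one-line estimate (6) and a binomial exponential moment. Bias and fluctuation are handled together, and the change of rate at $k=2$ comes from the choice of exponent in Hölder's inequality. Compared with (2), the argument removes the additive term, improves the power of $\log(2/\delta)$ for $k<2$, and allows $k$ and $\rho$ to be chosen after seeing the data.

## References

Aigner-Horev, E., Rosenberg, D., and Weiss, R. The sample complexity of distributionally robust PAC learning under Cressie–Read divergences. arXiv:2608.04686, 2026.

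Bartl, D. and Tangpi, L. Non-asymptotic convergence rates for the plug-in estimation of risk measures. *Mathematics of Operations Research*, 2023. arXiv:2003.10479.

Boucheron, S., Lugosi, G., and Massart, P. *Concentration Inequalities: A Nonasymptotic Theory of Independence*. Oxford University Press, 2013.

Dentcheva, D., Penev, S., and Ruszczyński, A. Kusuoka representation of higher order dual risk measures. *Annals of Operations Research*, 181:325–335, 2010.

Duchi, J. C. and Namkoong, H. Robust stochastic optimization: Learning the tails. Stanford University, undated.

Duchi, J. C. and Namkoong, H. Learning models with uniform performance via distributionally robust optimization. *Annals of Statistics*, 49(3):1378–1406, 2021. arXiv:1810.08750.

Kusuoka, S. On law invariant coherent risk measures. *Advances in Mathematical Economics*, 3:83–95, 2001.

Levy, D., Carmon, Y., Duchi, J. C., and Sidford, A. Large-scale methods for distributionally robust optimization. In *Advances in Neural Information Processing Systems 33*, 2020. arXiv:2010.05893.

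Li, Y. Sample average approximation for distributionally robust optimization with $\phi$-divergences. arXiv:2604.10855, 2026.

Okamoto, M. Some inequalities relating to the partial sum of binomial probabilities. *Annals of the Institute of Statistical Mathematics*, 10:29–35, 1959.
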